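# Statistical and Computational Thresholds for Ranking with Heterogeneous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the aggregated ranking in a Bradley–Terry–Luce (BTL) model with $n$ users and $d$ items. Each user has a separate $\beta$-Hölder preference function of unobserved $r$-dimensional item features and compares $m$ random pairs. Let $N=nm/d$ and $s=\beta/r>1/2$. If all users were identical, score gaps could be estimated at rate $N^{-1/2}$. We show that, up to logarithmic factors, the user-averaged gaps can be estimated at this rate if and only if $m\gtrsim\min\{d,N^{1/(4s)}\}$. Above this threshold we obtain entrywise error bounds, asymptotic normality and simultaneous confidence intervals for ranks, with no assumption on rank, singular values or incoherence. A polynomial-time procedure has the same guarantees when $m\gtrsim\min\{d,N^{1/(2s)}\}$, and we prove that low-degree polynomial estimators fail below this second threshold.

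## 1 Introduction

Leaderboards, peer review and recommendation systems turn the choices of many people into a single ranking. When everyone shares one score vector, the BTL model has a mature theory of entrywise error and uncertainty quantification (Chen et al., 2019; Gao et al., 2023). When tastes differ, the natural target is the average of the users' scores. Pooling the comparisons does not estimate this average, because the link function is nonlinear. Fitting users separately is impossible when each sees few items.

Fan, Kwon and Zhu (2025) proposed a model for this problem in which the score of item $j$ for user $i$ is $g_i(\eta_j)$, with $g_i$ smooth and $\eta_j$ latent. They proved asymptotic normality of aggregated score gaps after one Newton–Raphson step. Their variance is of order $d/N$, compared with $1/N$ in the homogeneous model. They also restrict the singular values and incoherence of a sieve approximation, and their Assumption 3.1 cannot hold when $n\lesssim d$. This leaves a basic question: *how many comparisons must each user make for the aggregated ranking to be as accurate as a homogeneous one?*

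We answer it under smoothness and a mild condition on the spread of the features. Define
$$m_{\rm stat}=\min\{d,N^{1/(4s)}\},\qquad m_{\rm comp}=\min\{d,N^{1/(2s)}\}.$$
Up to logarithmic factors there are three regimes.

| Comparisons per user | Inference at rate $N^{-1/2}$ |
|---|---|
| $m\ll m_{\rm stat}$ | Impossible |
| $m_{\rm stat}\ll m\ll m_{\rm comp}$ | Possible, but not by low-degree polynomials |
| $m\gg m_{\rm comp}$ | Possible in polynomial time |

Solving for $m$, the boundaries are $\min\{d,(n/d)^{1/(4s-1)}\}$ and $\min\{d,(n/d)^{1/(2s-1)}\}$. If $n\asymp d$, as in conference reviewing, polylogarithmically many comparisons per user suffice. If $n=d^2$ and $s=3/2$, the boundaries are $d^{1/5}$ and $d^{1/2}$. When the users happen to agree, our estimator has the efficient variance of the pooled BTL model.

The closest results concern exactly low-rank scores. Negahban et al. (2018) give Frobenius error bounds. Li, Simchi-Levi and Sun (2026a,b) obtain efficient inference and entrywise bounds under incoherence and conditioning assumptions; see also Yu et al. (2026) and Huang and Gu (2026). Smoothness implies none of these assumptions. Feng (2023) estimates individual entries of nonlinear factor models at nonparametric rates. For average utility, Gölz et al. (2025) show that one comparison per user is insufficient. Aiyer and Shao (2026) show that logarithmically many repetitions of the *same pair* are necessary and sufficient. With random pairs and $m\ll d$, a user rarely meets a given item twice. Similar items must then stand in for repetitions, and the cost of finding them produces our thresholds.

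Our procedure learns weights that predict each item from other items, and then expands a Newton–Raphson step to logarithmic order. Bias reduction by Taylor expansion over independent folds is taken from Koltchinskii and Li (2023), and is related to Robins et al. (2008) and Chang and Kuchibhotla (2026). The gap between the thresholds has the same origin as in sparse principal component analysis (Berthet and Rigollet, 2013). We prove it with the cumulant method of Schramm and Wein (2022).

Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 treat error bounds and inference. Section 6 states the lower bounds. Proofs are in the appendix.

We write $\ell=\log(ndm)$ and take limits as $\ell\to\infty$. Constants, including those in $\lesssim$, depend only on the fixed parameters $\beta,r,L,c_0,A$ introduced below. "With high probability" means with probability $1-O(e^{-10\ell})$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf e_j$ is a standard basis vector, and $J=\mathbf 1\mathbf 1^\top/d$. Absolute values, squares and inequalities of vectors are coordinatewise.

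## 2 Model

Item $j\in[d]$ has an unobserved feature $\eta_j\in[0,1]^r$, and user $i\in[n]$ has an unknown preference function $g_i$. The centered scores and their aggregate are
$$\theta_{ij}=g_i(\eta_j)-\frac1d\sum_{j'}g_i(\eta_{j'}),\qquad \bar\theta=\frac1n\sum_i\theta_i\in\mathbb R^d .$$

**Assumption 2.1 (Smoothness).** Every $g_i$ has Hölder norm $\|g_i\|_{C^\beta}\le L$, and $s=\beta/r>1/2$.

**Assumption 2.2 (Spread).** For a constant $c_0\in(0,1)$, every axis-parallel cube in $[0,1]^r$ of volume $V\ge(\log d)^2/d$ contains at least $c_0dV$ of the features.

Independent uniform features satisfy Assumption 2.2 with probability tending to one as $d\to\infty$. No relation among the functions $g_i$ is assumed.

**Assumption 2.3 (Sampling and choices).** Independently for $i\in[n]$ and $t\in[m]$, an ordered pair $(j,j')$ of distinct items is drawn uniformly. We observe $x_{it}=\mathbf e_j-\mathbf e_{j'}$ and an outcome $Z_{it}\in\{-1,1\}$ with
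$$\mathbb E[Z_{it}\mid x_{it}]=\tau(x_{it}^\top\theta_i),\qquad \tau(u)=\tanh(u/2).$$

This is the BTL rule, with $Z_{it}=1$ when $j$ wins. We draw pairs with replacement, whereas Fan et al. (2025) use Erdős–Rényi graphs. Their edge probability corresponds to $m/\binom d2$.

The likelihood score and Fisher information of user $i$ are
$$S_i=\frac12\sum_t\{Z_{it}-\tau(x_{it}^\top\theta_i)\}x_{it},\qquad \mathcal I_i=\mathbb E S_iS_i^\top .$$
We write $\mathcal I_i^+$ for the pseudoinverse.

## 3 Estimation Strategy

### 3.1 Technical challenges in one-step debiasing

One Newton–Raphson step leaves a bias that is quadratic in the error of each user's initial estimate. That error depends on $m$, and the resulting bias does not average out over users. Nor can the initial estimates be uniformly accurate. If $g_i\equiv0$ for all $i\ge2$ and $m\ll d$, the data cannot locate the items that user 1 never saw.

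We therefore separate the initial error into smoothing error and noise. We control the first only on average over users, and remove the bias from the second to logarithmic order.

### 3.2 Smoothing the Borda scores

As in the indirect regularization of Fan et al. (2025), we smooth on the probability scale, where unbiased observations exist. Define
$$F(\theta)_j=\frac1d\sum_{j'}\{\tau(\theta_j-\theta_{j'})+\theta_{j'}\},\qquad H(\theta)=DF(\theta),\qquad b_i=F(\theta_i).$$
Since $\theta_i$ is centered, $b_i\in[-1,1]^d$ is the vector of Borda scores. Direct calculation gives
$$\mathbb E\,\frac{d-1}2Z_{it}x_{it}=b_i,\qquad \mathcal I_i=\frac m{d-1}\{H(\theta_i)-J\}.\tag{3.1}$$
Also $F=\nabla\Lambda$ for the convex function
$$\Lambda(\theta)=\frac2d\sum_{j<j'}\log\cosh\frac{\theta_j-\theta_{j'}}2+\frac12\theta^\top J\theta .$$

For an integer resolution $R$ and a constant $A\ge1$, let
$$\mathcal W=\{w\in\mathbb R^d:\|w\|_1\le A,\ \|w\|_\infty\le AR/d\}.$$

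**Lemma 3.1.** *Suppose Assumptions 2.1–2.2 hold, $A$ is sufficiently large, and $1\le R\le d/\ell^3$. There are $w_1^\star,\dots,w_d^\star\in\mathcal W$ with $\max_{i,j}|b_{ij}-b_i^\top w_j^\star|\lesssim R^{-s}$.*

The two thresholds can be anticipated from this lemma. Smoothing leaves a bias of order $R^{-2s}$, so we need $R\gg N^{1/(4s)}$. Learning the weights adds a leading term $\sqrt{R/(Nm)}$ with exhaustive search, or $R/\sqrt{Nm}$ with a spectral method. These are below $N^{-1/2}$ when $R\ll m$ and $R\ll\sqrt m$, respectively.

### 3.3 Formal estimation procedure

Put $K=\lceil\ell\rceil$, $m_0=\lfloor m/\ell^5\rfloor$ and $\varepsilon_0=\ell^{-2}N^{-1/2}$. Divide each user's comparisons into $K+5$ small folds of size $m_0$ and a main fold containing the remaining $m_1$. Let $Y_k$ be the $n\times d$ matrix with rows
$$y_i^k=\frac{d-1}{2m_0}\sum_{t\in\text{fold }k}Z_{it}x_{it}.$$
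Define
$$\widehat\Sigma=\frac{Y_1^\top Y_2+Y_2^\top Y_1}{2n},\qquad \widehat\Sigma'=\frac{Y_3^\top Y_4+Y_4^\top Y_3}{2n}.$$
In the *dense case* $m\ge d\ell^{20}$, set $R=d$ and $W=I$ and go to Step 3. In the remaining *sparse case*, the procedure has two versions.

**Step 1: Compress the set of weights.**

- *Exhaustive version.* Set $R=\lfloor\min\{m,\sqrt N\}/\ell^{40}\rfloor$. Among $d\times d$ matrices with columns in $\mathcal W$, let $M$ minimize $\max_{w\in\mathcal W}(w-Mw)^\top\widehat\Sigma(w-Mw)$.
- *Spectral version.* Set $R=\lfloor\min\{\sqrt m,\sqrt N\}/\ell^{40}\rfloor$. Let $\Pi$ project onto the top $R$ eigenvectors of $\widehat\Sigma$. Set $M=D\Pi$, where $D$ is diagonal with $D_{jj}=\mathbb 1\{\Pi_{jj}\le R^2/(d\varepsilon_0)\}$.

**Step 2: Choose weights for each item.** Let the $j$th row of $W$ be
$$\hat w_j\in\arg\min_{w\in\mathcal W}\ (\mathbf e_j-Mw)^\top\widehat\Sigma'(\mathbf e_j-Mw)+\frac{\varepsilon_0d}R\|Mw\|^2 .$$

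**Step 3: Compute initial estimates.** Let $\theta_i^0$ minimize $\Lambda(\theta)-\theta^\top Wy_i^5$ over $[-2L,2L]^d$.

**Step 4: Debias.** Let $\mathrm{clip}$ truncate each coordinate to $[-\kappa,\kappa]$, where $\kappa=\ell\sqrt{R/m_0}$. For $k\le K$, put
$$h_i^k=\mathrm{clip}\{Wy_i^{k+5}-F(\theta_i^0)\},\qquad G_i=\frac{d-1}{2m_1}\sum_{t\in\text{main}}\{Z_{it}-\tau(x_{it}^\top\theta_i^0)\}x_{it}-J\theta_i^0 .$$
Let $T_{ik}=\frac1{k!}D^k(F^{-1})(F(\theta_i^0))$, a symmetric $k$-linear map. Output $\hat\theta=n^{-1}\sum_i\hat\theta_i$, where
$$\hat\theta_i=\theta_i^0+\sum_{k=1}^KT_{ik}\big[h_i^1,\dots,h_i^{k-1},\ kG_i-(k-1)h_i^k\big].\tag{3.2}$$

The term $k=1$ is a Newton–Raphson step. The unsmoothed vector $G_i$ is very noisy, and it enters each term only once.

## 4 Entrywise Error Bounds

The learned weights work for every item, on average over users. Let
$$Q=\max_j\frac1n\sum_i(b_{ij}-(Wb_i)_j)^2.$$
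In the dense case, $Q=0$.

**Proposition 4.1.** *Suppose Assumptions 2.1–2.3 hold and $m,N\ge\ell^{80}$. In the sparse case, both versions satisfy $Q\lesssim R^{-2s}+\varepsilon_0$ with high probability.*

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold and $m,N\ge\ell^{80}$. With high probability,*
$$\Big\|\hat\theta-\bar\theta-\frac1n\sum_i\mathcal I_i^+S_i\Big\|_\infty\lesssim Q+\frac1{\ell\sqrt N}.\tag{4.1}$$
*Suppose further that, for a sufficiently large constant $C$, we have $N\ge\ell^C$ and*
$$m\ge\ell^Cm_{\rm stat}\ \text{ (exhaustive version)},\qquad m\ge\ell^Cm_{\rm comp}\ \text{ (spectral version)}.\tag{4.2}$$
*Then, with high probability, the right side of (4.1) is $O(\ell^{-1}N^{-1/2})$ and*
$$\|\hat\theta-\bar\theta\|_\infty\lesssim\sqrt{\ell/N}.$$
*The spectral version runs in polynomial time.*

In particular, the top $q$ items are recovered whenever the $q$th and $(q+1)$th aggregated scores differ by a large multiple of $\sqrt{\ell/N}$. When $n$ and $m$ are polynomial in $d$, this is the order of separation required in the homogeneous model (Chen et al., 2019).

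## 5 Uncertainty Quantification

For $j\ne j'$ and $x=\mathbf e_j-\mathbf e_{j'}$, define
$$v_{jj'}=\frac1{n^2}\sum_ix^\top\mathcal I_i^+x,\qquad \hat v_{jj'}=\frac{d-1}{mn^2}\sum_ix^\top H(\theta_i^0)^{-1}x .$$
Fix $\alpha\in(0,1)$. Let $z$ be the upper $\alpha/\{d(d-1)\}$ quantile of the standard normal law, and put
$$\mathcal C_{jj'}=\big[x^\top\hat\theta-z\hat v_{jj'}^{1/2},\ x^\top\hat\theta+z\hat v_{jj'}^{1/2}\big].$$

**Theorem 5.1.** *Under all the conditions of Theorem 4.2, $v_{jj'}\asymp1/N$ and*
$$\hat v_{jj'}^{-1/2}\,x^\top(\hat\theta-\bar\theta)\xrightarrow{\rm d}\mathcal N(0,1).$$
*With probability at least $1-\alpha-o(1)$, every $\mathcal C_{jj'}$ contains $\bar\theta_j-\bar\theta_{j'}$. On this event the aggregated rank of every item $j$ lies in*
$$\Big[\,1+\#\{j':\mathcal C_{jj'}\subset(-\infty,0)\},\ \ d-\#\{j':\mathcal C_{jj'}\subset(0,\infty)\}\Big].$$
*These statements are uniform over the model.*

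The passage from gap intervals to rank intervals is the usual one; see Fan et al. (2025). The variance is smaller than that in their Theorem 5.1 by a factor of order $d$. It equals the Cramér–Rao bound for unrestricted centered vectors $\theta_1,\dots,\theta_n$. If these vectors coincide, it equals $x^\top(n\mathcal I_1)^+x$, the bound for an analyst who knows that they coincide.

## 6 Statistical and Computational Lower Bounds

Below the first threshold, even the order of two well-separated items cannot be determined.

**Theorem 6.1.** *Suppose $\Gamma=m_{\rm stat}/m\to\infty$, and let $\Delta=\Gamma^{1/(4s+12)}$. For every procedure there is an instance satisfying Assumptions 2.1–2.3 with*
$$|\bar\theta_1-\bar\theta_2|\gtrsim\sqrt{\Delta/N}$$
*on which it orders items 1 and 2 incorrectly with probability at least $1/2-o(1)$.*

Thus no estimator of this gap has error $O_P(N^{-1/2})$ uniformly over the model.

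**Theorem 6.2.** *Suppose $\Gamma=m_{\rm comp}/m\to\infty$, and let $\Delta=\Gamma^{1/(4s+12)}$. There is a prior, satisfying Assumption 2.1 surely and Assumption 2.2 with probability $1-o(1)$, under which every polynomial $f$ of degree at most $\Delta^{1/6}$ in the outcomes $(Z_{it})$ satisfies*
$$\mathbb E\{f-(\bar\theta_1-\bar\theta_2)\}^2\gtrsim\Delta/N .$$
*The coefficients of $f$ may depend arbitrarily on the sampled pairs.*

**Remark 6.3.** When $\Gamma$ is a sufficiently large power of $\ell$, Theorem 6.2 covers degrees far above logarithmic. This is standard evidence of computational hardness, though it is not a lower bound against all polynomial-time algorithms. We have not optimized the logarithmic factors, and we do not determine the exact minimax rate below $m_{\rm stat}$.

# APPENDIX

## A Technical Lemmas

We use Bernstein's inequality in the following form (Tropp, 2015, Theorem 6.1.1). Let $X_t$ be independent centered $p\times q$ matrices with $\|X_t\|\le b$. Suppose $\|\sum\mathbb EX_tX_t^\top\|$ and $\|\sum\mathbb EX_t^\top X_t\|$ are at most $v$. Then $\|\sum X_t\|\lesssim\sqrt{vu}+bu$ with probability at least $1-(p+q)e^{-u}$. Unless stated otherwise, $u$ is a large multiple of $\ell$, which permits union bounds over users and items.

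For $v\in\mathbb R^d$, define
$$v_j^\sharp=|v_j|+\|v\|/\sqrt d .$$
This operation is monotone in $|v|$, and $(v^\sharp)^\sharp\le3v^\sharp$.

**Lemma A.1.** *Let $\theta,\vartheta\in[-2L-1,2L+1]^d$.*

*(i) The eigenvalues of $H(\theta)$ lie in $[c,1]$, and $|(H(\theta)^{-1})_{jj'}|\lesssim\mathbb 1\{j=j'\}+1/d$.*

*(ii) We have $|F(\theta)-F(\vartheta)|\lesssim(\theta-\vartheta)^\sharp$. The $j$th row of $H(\theta)^{-1}-H(\vartheta)^{-1}$ has $\ell_1$ norm $O((\theta-\vartheta)_j^\sharp)$.*

*(iii) With $v=F(\theta)-F(\vartheta)$, we have $|\vartheta+H(\vartheta)^{-1}v-\theta|\lesssim(v^\sharp)^2$.*

*(iv) On a complex $\ell_\infty$ ball of constant radius, the local inverse $\Psi(h)=F^{-1}(F(\theta)+h)$ is holomorphic, is real for real $h$, and satisfies $\|\Psi(h)-\theta\|_\infty\le1$. Its Taylor coefficients satisfy $\|T_k[v_1,\dots,v_k]\|_\infty\le C^k\prod_a\|v_a\|_\infty$.*

*Proof.* Consider any matrix of the form
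$$(Hu)_j=\frac1d\sum_{j'}a_{jj'}(u_j-u_{j'})+(Ju)_j,\qquad a_{jj'}=a_{j'j}\in[c,1].\tag{A.1}$$
Both $H(\theta)$ and its average along the segment from $\vartheta$ to $\theta$ have this form. The quadratic form of $H$ shows that its eigenvalues lie in $[c,1]$.

Suppose $Hu=v$, and let $a_j=d^{-1}\sum_{j'}a_{jj'}$. Then $Ju=Jv$ and $u=f+Pu$, where $f_j=(v-Jv)_j/a_j$ and $P_{jj'}=a_{jj'}/(da_j)$. The matrix $P$ is stochastic with entries in $[c/d,1/(cd)]$. It therefore contracts the oscillation (maximum minus minimum) of a vector by the factor $1-c$.

Since $Pu=Pf+P(Pu)$, the oscillation of $Pu$ is at most $2\|Pf\|_\infty/c\lesssim\|v\|_1/d$. The mean of $Pu=u-f$ obeys the same bound. Hence
$$|(H^{-1}v)_j|\lesssim|v_j|+\|v\|_1/d,\tag{A.2}$$
which proves (i).

Put $u=\theta-\vartheta$. The first claim of (ii) follows because $\tau$ is Lipschitz. Likewise $|\{H(\vartheta)-H(\theta)\}w|\lesssim u^\sharp$ when $\|w\|_\infty\lesssim1$. The second claim follows from (A.2) and
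$$H(\theta)^{-1}-H(\vartheta)^{-1}=H(\theta)^{-1}\{H(\vartheta)-H(\theta)\}H(\vartheta)^{-1}.$$

Taylor's theorem gives $|v-H(\vartheta)u|_j\lesssim u_j^2+\|u\|^2/d$. By (A.2), the left side of (iii) is $O((u^\sharp)^2)$. Applying (A.2) to the averaged Jacobian gives $|u|\lesssim v^\sharp$, which proves (iii).

For (iv), consider
$$u\mapsto u+H(\theta)^{-1}\{h-F(\theta+u)+F(\theta)\}.\tag{A.3}$$
Since $\tau''$ is bounded on a complex strip, the derivative of this map has $\ell_\infty$ operator norm $O(\|u\|_\infty)$. It is thus a contraction of a small complex ball into itself whenever $\|h\|_\infty$ is below a constant. Its iterates from zero converge uniformly to $\Psi(h)-\theta$, which is therefore holomorphic. Cauchy's estimate bounds $T_k[v,\dots,v]$, and polarization costs a factor $k^k/k!\le e^k$. ∎

*Proof of Lemma 3.1.* We have $b_{ij}=f_i(\eta_j)$, where
$$f_i(\eta)=\frac1d\sum_{j'}\tau(g_i(\eta)-g_i(\eta_{j'}))$$
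has bounded $C^\beta$ norm.

Take a cube in $[0,1]^r$ of volume $1/R$ containing $\eta_j$. Divide it into $q^r$ equal subcubes, and spread mass $q^{-r}$ evenly over the items in each. By Assumption 2.2, for fixed $q$ every item receives mass $\mu_{j'}\lesssim R/d$.

Let $p$ list the monomials of degree less than $\beta$, in coordinates rescaled to the cube. For a sufficiently large constant $q$, the matrix $U=\sum_{j'}\mu_{j'}p(\eta_{j'})p(\eta_{j'})^\top$ is close to the Lebesgue Gram matrix and has bounded inverse. The weights
$$(w_j^\star)_{j'}=\mu_{j'}\,p(\eta_j)^\top U^{-1}p(\eta_{j'})$$
belong to $\mathcal W$ and reproduce these monomials. Taylor's theorem gives error $O(R^{-\beta/r})$. ∎

Let $B$ have rows $b_i^\top$. Put $\Sigma=B^\top B/n$ and $|v|_\Sigma^2=v^\top\Sigma v$. For every $q\ge1$, piecewise Taylor approximation gives a space of dimension at most $q$ that approximates every $b_i$ within $O(q^{-s})$ in each coordinate. Therefore
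$$\sum_{k>R}\lambda_k(\Sigma)\lesssim dR^{-2s},\qquad \lambda_{R+1}(\Sigma)\lesssim dR^{-2s-1}.\tag{A.4}$$

## B Proof of Proposition 4.1

Write $\varepsilon=R^{-2s}+\varepsilon_0$. Random bounds in this section hold with high probability.

For a small fold, let $\Xi=Y-B$ have rows $\xi_i^\top$. Then $\mathbb E\xi_i\xi_i^\top\preceq(d/m_0)I$. Each $\xi_i$ is a sum of independent centered increments. After multiplication by a matrix $U$, each increment has norm $O((d/m_0)\max_j\|U\mathbf e_j\|)$.

For a fixed matrix $P$, fixed vectors $c_i$, and fixed $w\in\mathcal W$, Bernstein's inequality gives
$$\|P\Xi\|\lesssim\ell\|P\|\sqrt{d(d+\operatorname{rank}P)/m_0},\tag{B.1}$$
$$\Big\|\frac1n\sum_ic_i\xi_{ij}\Big\|\lesssim\frac{\ell^3}{\sqrt N}\Big(\frac1n\sum_i\|c_i\|^2\Big)^{1/2}+\frac{\ell^6}N\max_i\|c_i\|,\tag{B.2}$$
$$|w^\top\xi_i|\lesssim\sqrt{\ell R/m_0}.\tag{B.3}$$
In (B.1) the two variance terms are at most $\|P\|^2d^2/m_0$ and $\|P\|_{\rm F}^2d/m_0$. In (B.3) both the variance and the increments are $O(R/m_0)$.

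Let $\mathcal V=2A\mathcal W$ in the exhaustive version, and $\mathcal V=\{v:\|v\|^2\le4A^2R/d\}$ in the spectral version. In both, $\|v\|^2\lesssim R/d$ on $\mathcal V$. The set $\mathcal V$ contains $Mw$, $w-Mw$ and $M(w-w')$ for all $w,w'\in\mathcal W$. Let $P_B$ project onto the column space of $B$.

**Lemma B.1.** *For two different folds $\Xi,\Xi'$, uniformly over $u,v\in\mathcal V$,*
$$\|P_B\Xi v\|^2/n\le\varepsilon_0,\qquad |u^\top\Xi^\top\Xi'v|/n\le\varepsilon_0 .$$
*Consequently, both $\widehat\Sigma$ and $\widehat\Sigma'$ satisfy*
$$\tfrac12|v|_\Sigma^2-3\varepsilon_0\le v^\top\widehat\Sigma v\le\tfrac32|v|_\Sigma^2+3\varepsilon_0,\qquad v\in\mathcal V.\tag{B.4}$$

*Proof.* By (B.1), $\|P_B\Xi v\|^2/n\lesssim\ell^7R/N=o(\varepsilon_0)$. Put
$$\lambda=\frac{\sqrt{d(n+d)}}{nm_0}\lesssim\ell^5\Big(\frac1{\sqrt{Nm}}+\frac1N\Big).$$
In the spectral version, apply (B.1) to $\Xi$ with $P=I$, and then conditionally to $\Xi'$ with $P=\Xi^\top$. This gives $|u^\top\Xi^\top\Xi'v|/n\lesssim\ell^2R\lambda=o(\varepsilon_0)$.

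In the exhaustive version, $\mathcal W$ lies in the convex hull of the vectors with at most $\lceil d/R\rceil$ nonzero entries, each equal to $\pm AR/d$. There are $\exp\{O(\ell d/R)\}$ such vectors, and by bilinearity it suffices to consider pairs $u,v$ of them.

Condition on $\Xi'$. The sum $\sum_i(v^\top\xi_i')(u^\top\xi_i)$ has variance $O(\|\Xi'v\|^2R/m_0)$. Its increments are $O(R^2/m_0)$, since $|v^\top\xi_i'|\lesssim R$ always. By (B.1), $\|\Xi'v\|\lesssim\ell\sqrt{R(n+d)/m_0}$. Bernstein's inequality with deviation parameter $C\ell d/R$ and a union bound now give
$$|u^\top\Xi^\top\Xi'v|/n\lesssim\ell^{3/2}\sqrt R\,\lambda+\ell^6R/N=o(\varepsilon_0).$$

Finally, expanding $(B+\Xi)^\top(B+\Xi')$ gives $|v^\top(\widehat\Sigma-\Sigma)v|\le2\sqrt{\varepsilon_0}|v|_\Sigma+\varepsilon_0$. This implies (B.4). ∎

**Lemma B.2.** $\sup_{w\in\mathcal W}|w-Mw|_\Sigma^2\lesssim\varepsilon$.

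*Proof.* In the exhaustive version, let $M^\star$ have columns $w_j^\star$. Lemma 3.1 gives $|b_i^\top(w-M^\star w)|\lesssim\|w\|_1R^{-s}$. Apply the upper bound in (B.4) to $M^\star$, then the optimality of $M$, and then the lower bound in (B.4).

In the spectral version, (B.4) and homogeneity give $\widehat\Sigma\preceq\frac32\Sigma+(\varepsilon_0d/R)I$. By (A.4), $\lambda_{R+1}(\widehat\Sigma)\le C\varepsilon d/R$. Applying (B.4) to $(I-\Pi)w$ yields $|w-\Pi w|_\Sigma^2\lesssim\varepsilon$.

Since $\operatorname{tr}\Pi=R$, the matrix $D$ deletes at most $d\varepsilon_0/R$ coordinates. As $\|b_i\|_\infty\le1$,
$$|b_i^\top(I-D)\Pi w|^2\le(d\varepsilon_0/R)\|w\|^2\lesssim\varepsilon_0.\qquad∎$$

The vector $\mathbf e_j$ is not in $\mathcal V$. The purpose of compression is to control the terms that involve it.

**Lemma B.3.** *Let $\Xi,\Xi'$ come from folds 3 and 4, in either order. Uniformly over $j$ and $u\in2M\mathcal W$,*
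$$|u^\top B^\top\Xi'\mathbf e_j|/n\lesssim\sqrt{\varepsilon_0}\,(|u|_\Sigma+\sqrt\varepsilon),\qquad |u^\top\Xi^\top\Xi'\mathbf e_j|/n\lesssim\varepsilon_0 .$$

*Proof.* Condition on $M$. For the first bound, put $\gamma=\varepsilon d/R$ and $c_i=(\Sigma+\gamma I)^{-1/2}b_i$. By (A.4),
$$\frac1n\sum_i\|c_i\|^2=\operatorname{tr}\{\Sigma(\Sigma+\gamma I)^{-1}\}\lesssim R,\qquad \max_i\|c_i\|^2\le R/\varepsilon .$$
Since $R\le\sqrt N/\ell^{40}$, the right side of (B.2) is $O(\sqrt{\varepsilon_0})$. Also $\|(\Sigma+\gamma I)^{1/2}u\|\lesssim|u|_\Sigma+\sqrt\varepsilon$. Cauchy–Schwarz gives the first bound.

For the second bound, condition also on $\Xi$. In the exhaustive version, $u$ is a combination of the columns of $M$ whose coefficients have $\ell_1$ norm at most $2A$. It suffices to treat each column $w$. By (B.3), $c_i=w^\top\xi_i=O(\ell^{-17})$, and (B.2) applies.

In the spectral version, $u=D\Pi w$ with $\|w\|\lesssim\sqrt{R/d}$. It suffices to apply (B.2) with $c_i=\sqrt{R/d}\,\Pi D\xi_i$. By (B.1),
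$$\frac1n\sum_i\|c_i\|^2\le\frac{R^2\|\Xi\|^2}{nd}\lesssim\ell^7R^2\Big(\frac1m+\frac1N\Big)\lesssim\ell^{-73}.$$
Each $c_i$ has second moment at most $R^2/m_0$. By the definition of $D$, its increments are $O(R^{3/2}/(m_0\sqrt{\varepsilon_0}))$. Bernstein's inequality gives $\max_i\|c_i\|\lesssim\varepsilon_0^{-1/2}$. The right side of (B.2) is therefore $O(\ell^{-33}N^{-1/2}+\ell^7N^{-3/4})=O(\varepsilon_0)$. ∎

*Proof of Proposition 4.1.* Put $a=\mathbf e_j-Mw_j^\star$ and $u=M(\hat w_j-w_j^\star)$. Lemmas 3.1 and B.2 give $|a|_\Sigma^2\lesssim\varepsilon$. The penalty in Step 2 is $O(\varepsilon_0)$ on $\mathcal W$, so optimality gives
$$u^\top\widehat\Sigma'u\le2u^\top\widehat\Sigma'a+C\varepsilon_0.$$
The quantity $u^\top\widehat\Sigma'a$ is the average, over the two orders of the folds, of
$$u^\top\Sigma a+\frac1n(P_B\Xi u)^\top Ba+\frac1nu^\top B^\top\Xi'a+\frac1nu^\top\Xi^\top\Xi'a .$$
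The first two terms are at most $(|u|_\Sigma+\sqrt{\varepsilon_0})|a|_\Sigma$. In the last two, split $a$ into $\mathbf e_j$ and $-Mw_j^\star$, and use Lemmas B.3 and B.1, respectively. With (B.4), we obtain $|u|_\Sigma^2\lesssim\sqrt\varepsilon|u|_\Sigma+\varepsilon$. Hence
$$|\mathbf e_j-\hat w_j|_\Sigma\le|a|_\Sigma+|u|_\Sigma+|M\hat w_j-\hat w_j|_\Sigma\lesssim\sqrt\varepsilon.\qquad∎$$

## C Proofs of Theorems 4.2 and 5.1

Put $\delta_i=Wb_i-b_i$, so that $\max_jn^{-1}\sum_i(\delta_{ij}^\sharp)^2\le4Q$. In both the sparse and dense cases, the rows of $W$ belong to $\mathcal W$ and $\kappa\lesssim\ell^{-6}$. Condition on folds 1–5. By (B.3), we may assume that $\|W\xi_i^5\|_\infty\lesssim\kappa/\sqrt\ell$ for all $i$. We omit the user index when possible.

### C.1 The initial estimate

Let $u=\theta^0-\theta$. We have $F(\theta^0)-b=Hu$ for a matrix $H$ of the form (A.1). The constraint in Step 3 is a product of intervals containing $\theta$. Its optimality conditions give
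$$u_j(Hu)_j\le u_j(\delta+W\xi^5)_j\quad\text{for every }j.$$
Summing over $j$ gives $\|u\|\lesssim\|\delta+W\xi^5\|$. Since $(Hu)_j=a_ju_j+O(\|u\|/\sqrt d)$, the coordinatewise inequalities then give $|u|\lesssim(\delta+W\xi^5)^\sharp$. With $h^\star=b-F(\theta^0)$, Lemma A.1(ii) yields
$$u^\sharp+|h^\star|\lesssim\delta^\sharp+\kappa/\sqrt\ell .\tag{C.1}$$

### C.2 Bias

The vectors $G,h^1,\dots,h^K$ are conditionally independent, and $\mathbb EG=h^\star$. Let $\bar h=\mathbb Eh^k$, so that $\|\bar h\|_\infty\le\kappa$.

Before clipping, $h^k$ equals $h^\star+\delta+W\xi^{k+5}$. By (C.1), clipping changes it by at most $C\delta^\sharp+(|W\xi^{k+5}|-\kappa/2)_+$. Each coordinate of $|W\xi^{k+5}|$ is $O(R)$, and exceeds $\kappa/2$ with probability at most $2e^{-c\ell^2}$. Thus
$$|\bar h-h^\star|\lesssim\delta^\sharp+1/N.\tag{C.2}$$

By independence and multilinearity,
$$\mathbb E\hat\theta_i=\theta^0+\sum_{k=1}^KT_k[\bar h,\dots,\bar h]+\sum_{k=1}^KkT_k[\bar h,\dots,\bar h,h^\star-\bar h].$$
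By Lemma A.1(iv), extending both sums to infinity changes this by $O(e^{-K})=O(1/N)$. Let $\Psi$ be the local inverse at $\theta^0$, and put $\vartheta=\Psi(\bar h)$. The extended expression is
$$\Psi(\bar h)+D\Psi(\bar h)(h^\star-\bar h)=\vartheta+H(\vartheta)^{-1}\{F(\theta)-F(\vartheta)\}.$$
Lemma A.1(iii) and (C.2) give $|\mathbb E\hat\theta_i-\theta_i|\lesssim(\delta_i^\sharp)^2+1/N$. Averaging over users,
$$\|\mathbb E\hat\theta-\bar\theta\|_\infty\lesssim Q+1/N.\tag{C.3}$$

### C.3 Fluctuations

From (3.2),
$$\hat\theta_i-\mathbb E\hat\theta_i=U_i(G-h^\star)+V_i-\mathbb EV_i,$$
where
$$U_i=H(\theta^0)^{-1}+\sum_{k=2}^KkT_k[h^1,\dots,h^{k-1},\cdot\,],$$
$$V_i=\sum_{k=2}^KT_k[h^1,\dots,h^{k-1},kh^\star-(k-1)h^k].$$
By Lemma A.1(iv), the rows of $U_i-H(\theta^0)^{-1}$ have $\ell_1$ norm $O(\kappa)$, and
$$\|V_i\|_\infty\lesssim\kappa(\kappa+\|h^\star\|_\infty)\lesssim\ell^{-3}\sqrt{d/m}.$$
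In the sparse case, the last inequality uses $R\le d/\ell^{20}$ and $\|h^\star\|_\infty\lesssim1$. In the dense case it uses $\delta=0$, (C.1) and $\kappa^2\lesssim\ell^7d/m$. Hoeffding's inequality shows that the average of $V_i-\mathbb EV_i$ is $O(\ell^{-2}N^{-1/2})$ in every coordinate.

Now condition on all small folds. Write $H_i=H(\theta_i)$, $\tau_t=\tau(x_{it}^\top\theta_i)$ and $\tau_t^0=\tau(x_{it}^\top\theta_i^0)$. Define
$$O_i=\frac{d-1}{2m_1}\sum_{t\in\text{main}}(Z_{it}-\tau_t)H_i^{-1}x_{it}.$$
Then $U_i(G-h^\star)-O_i$ is the centered version of
$$\frac{d-1}{2m_1}\sum_{t\in\text{main}}\big\{(Z_{it}-\tau_t)(U_i-H_i^{-1})x_{it}+(\tau_t-\tau_t^0)U_ix_{it}\big\}.$$
For a uniformly sampled pair $x$ and any vector $a$,
$$\mathbb E(a^\top x)^2\lesssim\frac{\|a\|^2}d,\qquad \mathbb E(a^\top x)^2(u^\top x)^2\lesssim\frac1d\sum_ja_j^2(u_j^\sharp)^2 .$$
By Lemma A.1(i)–(ii), coordinate $j$ of the expression in braces is bounded and has second moment $O((\kappa+u_{ij}^\sharp)^2/d)$. After averaging over users, the increments are $O(1/N)$. By (C.1), the total variance is $O((\kappa^2+Q)/N)$. Bernstein's inequality bounds this average by a constant times
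$$\sqrt{\ell(\kappa^2+Q)/N}+\ell/N\lesssim Q+\ell^{-1}N^{-1/2}.$$

By (3.1), $\mathcal I_i^+S_i$ is the analogue of $O_i$ computed from all $m$ comparisons. Since $1-m_1/m\lesssim\ell^{-4}$, each coordinate of $n^{-1}\sum_i(O_i-\mathcal I_i^+S_i)$ has unconditional variance $O(\ell^{-4}/N)$ and increments $O(1/N)$. It is therefore $O(\ell^{-1}N^{-1/2})$ with high probability. Together with (C.3), these bounds prove (4.1).

### C.4 Completion of the proof of Theorem 4.2

In the sparse case with $C>20$, the minimum defining the threshold in (4.2) cannot equal $d$. Since $s>1/2$ and $N\ge\ell^C$, both versions then have $R\ge\ell N^{1/(4s)}$ for sufficiently large $C$. Proposition 4.1 gives $Q\lesssim\ell^{-1}N^{-1/2}$.

Each coordinate of $n^{-1}\sum_i\mathcal I_i^+S_i$ has variance and increments $O(1/N)$. Bernstein's inequality gives the entrywise bound.

In the spectral version, (B.4) gives $\widehat\Sigma'+(\varepsilon_0d/R)I\succeq0$, so Step 2 is a convex quadratic program. This condition can be checked, and we output zero if it fails. Step 3 is also convex.

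The vector $k!\,T_k[v_1,\dots,v_k]$ is the coefficient of $t_1\cdots t_k$ in $\Psi(\sum_at_av_a)$. To compute it, iterate (A.3) in the algebra $\mathbb R[t_1,\dots,t_k]/(t_1^2,\dots,t_k^2)$. Each iteration fixes one more degree, and the algebra has dimension at most $2^K\le2ndm$. All steps therefore take polynomial time, to any inverse-polynomial accuracy. ∎

### C.5 Proof of Theorem 5.1

Lemma A.1(i) and (3.1) give $v_{jj'}\asymp1/N$. Lemma A.1(ii) and (C.1) give
$$\max_{j\ne j'}|\hat v_{jj'}/v_{jj'}-1|\lesssim\kappa+\sqrt Q\lesssim\ell^{-2}.$$
By Theorem 4.2, with high probability every studentized gap is within $O(1/\ell)$ of a sum of independent centered variables with total variance one and increments $O(N^{-1/2})$. Lindeberg's theorem gives normality.

For such sums, Cramér's moderate deviation theorem (Feller, 1943) states that the ratio of each tail to the normal tail tends to one, uniformly at levels $o(N^{1/6})$. Here $z\lesssim\sqrt\ell$, so shifting $z$ by $O(1/\ell)$ changes the normal tail by a factor $1+o(1)$. A union bound over the $d(d-1)$ tails gives simultaneous coverage. The rank intervals follow by counting the items known to be better or worse than $j$. ∎

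## D Proofs of the Lower Bounds

### D.1 A common prior

Set
$$\pi=\Delta^{-2},\qquad \nu=(\Delta^{4s+1}/N)^{1/(4s)},\qquad a=c\pi^s,\qquad \epsilon=c\nu^s,\qquad \mu=a\epsilon^2\asymp\sqrt{\Delta/N}.$$
In either theorem, $d\ge\Gamma m$ and $N^{-1/(4s)}\le\Gamma^{-1/2}$. Since $\nu\le\Delta^2N^{-1/(4s)}$, we have $\nu/\pi\to0$ and $\epsilon/a\to0$.

Fix a smooth function $\chi_0:\mathbb R^r\to[0,1]$, supported in $[0,1]^r$ and equal to one on $[1/4,3/4]^r$. Put $\chi(\eta)=\chi_0(\eta/\pi^{1/r})$, and call $\pi^{1/r}[1/4,3/4]^r$ the *plateau*. Let $\phi$ be a rescaled translate of $\chi_0$, supported on a cube of volume $\nu$ inside the plateau. Call this cube the *bump*.

For independent uniform signs $\omega_i$, define
$$g_i=\tau^{-1}(a\chi+\epsilon\omega_i\phi).$$
For small $c$, these functions satisfy Assumption 2.1.

Draw $\eta_3,\dots,\eta_d$ independently and uniformly, so that Assumption 2.2 holds with probability $1-o(1)$. Draw another uniform sign $\zeta$. If $\zeta=1$, put item 1 at the center of the bump and item 2 at a fixed point of the plateau outside it. If $\zeta=-1$, interchange them.

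Since $(\tau^{-1})''(p)=4p/(1-p^2)^2$,
$$\bar\theta_1-\bar\theta_2=\zeta\mu'+O\Big(\Big|\frac1n\sum_i\omega_i\Big|\Big)\tag{D.1}$$
for a deterministic $\mu'\asymp\mu$. The remainder has $L^2$ norm $O(n^{-1/2})=O(N^{-1/2})=o(\mu)$. It thus suffices to study estimation of $\zeta$.

Write $\chi_j=\chi(\eta_j)$ and $\phi_j=\phi(\eta_j)$, and index all comparisons by $t$. Suppose comparison $t$ is between $j$ and $j'$ and is made by user $i$. Given the latent variables, its mean is
$$X_t=\frac{p-q}{1-pq},\qquad p=a\chi_j+\epsilon\omega_i\phi_j,\quad q=a\chi_{j'}+\epsilon\omega_i\phi_{j'}.$$
Let $X_t^0$ be its value at $\epsilon=0$, and separate the even and odd parts in $\omega_i$:
$$X_t=X_t^0+\alpha_t+\omega_i\gamma_t,\qquad |\gamma_t|\lesssim\epsilon,\qquad |\alpha_t|\lesssim\mu\,\mathbb 1\{\chi_j\chi_{j'}\ne0\}.\tag{D.2}$$
Indeed, the second derivatives of $(p-q)/(1-pq)$ are $O(a)$ on this range, and the function is linear when one argument is zero. Both $\alpha_t$ and $\gamma_t$ vanish when $\phi_j=\phi_{j'}=0$. Also $|X_t|\le1/2$.

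### D.2 Proof of Theorem 6.1

Reveal $\eta_3,\dots,\eta_d$ and all sampled pairs. Let $P_\pm$ be the law of the outcomes given $\zeta=\pm1$. Users are independent under each law.

For one user, list first the comparisons that avoid items 1 and 2. Their joint law is the same under $P_+$ and $P_-$. For a later comparison $t$, the conditional mean given the earlier outcomes is
$$X_t^0+\alpha_t^\pm+\gamma_t^\pm\hat\omega_t^\pm,$$
where $\hat\omega_t^\pm$ is the posterior mean of $\omega_i$ under $P_\pm$. By the chain rule, this comparison contributes at most a constant times
$$\mu^2\mathbb 1\{\chi_j\chi_{j'}\ne0\}+\epsilon^2\,\mathbb E_+\{(\hat\omega_t^+)^2+(\hat\omega_t^-)^2\}\tag{D.3}$$
to $\mathrm{KL}(P_+\|P_-)$.

Let $k$ count the user's other comparisons that contain item 1, item 2 or an item in the bump. Under either hypothesis, the posterior log-odds of $\omega_i$ is a sum of at most $k$ terms of the form
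$$\log\frac{1+Z(y+\gamma)}{1+Z(y-\gamma)}=\frac{2\gamma(Z-y)}{1-y^2}+O(\epsilon^2),\qquad y=X^0+\alpha^\pm,\quad\gamma=\gamma^\pm.$$
Under $P_+$ and given $\omega_i$, these terms are independent and $\mathbb EZ-y=O(\epsilon)$. They therefore have size $O(\epsilon)$ and mean $O(\epsilon^2)$. A posterior mean is bounded in absolute value by one and by half the absolute log-odds. Hence
$$\mathbb E_+(\hat\omega_t^\pm)^2\lesssim\min\{1,\ k\epsilon^2+k^2\epsilon^4\}\lesssim k\epsilon^2 .$$

A comparison contains item 1 or 2 with probability $O(1/d)$. This event is independent of $k$, and $\mathbb Ek\lesssim m(\nu+1/d)$. Summing (D.3) and averaging over the revealed variables gives
$$\mathbb E\,\mathrm{KL}(P_+\|P_-)\lesssim N\mu^2(\pi+1/d)+Nm\epsilon^4(\nu+1/d)\lesssim\Delta^{-1}+\Delta^{4s+3}/\Gamma\to0.$$
Here we used $\nu+1/d\lesssim\Delta^2/(\Gamma m)$.

By Pinsker's inequality, every rule misidentifies $\zeta$ with probability at least $1/2-o(1)$. Discard the event, of probability $o(1)$, on which Assumption 2.2 fails or the remainder in (D.1) exceeds $\mu'/2$. Some remaining instance has the claimed error probability. ∎

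### D.3 Proof of Theorem 6.2

Reveal which items lie in the plateau, and reveal the features of all other items. With probability $1-o(1)$, at most $2\pi d$ items have $\chi_j\ne0$. Fix such a realization.

The variables $\zeta$, $(\omega_i)$ and $(\phi_j)_{j\ge3}$ are independent. Moreover $\mathbb P(\phi_j\ne0)\le\rho$ for $j\ge3$, where
$$\rho=\max\{2^r\nu/\pi,\ d^{-1/2}\},\qquad \rho^2\lesssim\frac{\Delta^8}{\Gamma m}.$$
Our choices give
$$\epsilon^2\rho\sqrt{Nm}\lesssim\Delta^{-1},\qquad N\mu^2\pi\lesssim\Delta^{-1},\qquad \rho^2\lesssim\pi .\tag{D.4}$$
Also $N\ge m^{2s}\ge m$, so $1\le d\rho^2\le d\le n$.

**Reduction to cumulants.** We use the bound of Schramm and Wein (2022), with a short duality proof in the manner of Sohn and Wein (2025). Condition on the pairs. For a set $\mathcal A$ of comparisons, let $c_{\mathcal A}$ be the joint cumulant of $\zeta$ and $(X_t)_{t\in\mathcal A}$. Define
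$$\psi=\sum_{|\mathcal A|\le\Delta^{1/6}}c_{\mathcal A}\prod_{t\in\mathcal A}\frac{Z_t-X_t}{1-X_t^2}.$$
Given the latent variables, the factors are independent and centered, and each has inner product one with its own $Z_t$. For $|\mathcal B|\le\Delta^{1/6}$, the moment–cumulant identity therefore gives
$$\mathbb E\Big[\psi\prod_{t\in\mathcal B}Z_t\Big]=\sum_{\mathcal A\subset\mathcal B}c_{\mathcal A}\,\mathbb E\prod_{t\in\mathcal B\setminus\mathcal A}X_t=\mathbb E\Big[\zeta\prod_{t\in\mathcal B}Z_t\Big].$$
Thus $\mathbb Ef\zeta=\mathbb Ef\psi$ for every admissible $f$. The summands of $\psi$ are orthogonal and $c_\emptyset=0$. Averaging over the pairs, we obtain
$$\mathbb E(f-\zeta)^2\ge1-\mathbb E\psi^2\ge1-\sum_{1\le k\le\Delta^{1/6}}2^k\,\mathbb E\sum_{|\mathcal A|=k}c_{\mathcal A}^2 .\tag{D.5}$$

**Bounding one cumulant.** A function $w(\phi_j,\phi_{j'})$ with $w(0,0)=0$ is the sum of $w(\phi_j,0)$, $w(0,\phi_{j'})$, and a remainder that vanishes unless both arguments are nonzero. Apply this to $\alpha_t$ and $\gamma_t$ in (D.2).

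This writes $X_t-X_t^0$ as six pieces. Each piece has one or two *marked* items. It depends on $(\phi_j)$ only through these items, and vanishes if $\phi_j=0$ at any of them. A piece is *signed* if it contains the factor $\omega_i$.

Expand $c_{\mathcal A}$, with $|\mathcal A|=k$, into $6^k$ cumulants of $\zeta$ and pieces. For one of them, let

- $k_1$ be the number of signed pieces, and $k_2=k-k_1$;
- $k'$ be the number of pieces with two marked items;
- $k''$ be the number of unsigned pieces with one marked item;
- $u$ be the number of users with a signed piece;
- $v$ be the number of distinct marked items other than 1 and 2.

The cumulant vanishes unless each user has an even number of signed pieces, as one sees by reversing $\omega_i$. It also vanishes if its arguments split into independent groups. The pieces must therefore connect $\zeta$, the $u$ signs and the $v$ item variables. A piece depending on $q$ of these variables reduces the number of components by at most $q-1$. A nonzero cumulant must consequently satisfy
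$$u\le k_1/2,\qquad u+v\le k_1+k'.\tag{D.6}$$
In the partition formula for the cumulant, each of the $v$ items contributes at least one factor $\rho$ to every product of moments. The cumulant is thus at most
$$C^k(k+1)^{k+1}\epsilon^{k_1}\mu^{k_2}\rho^v\tag{D.7}$$
in absolute value.

**Counting.** A *pattern* specifies the types of $k$ ordered pieces, which signed pieces share a user, and which marked items coincide or equal 1 or 2. There are at most $(Ck)^{3k}$ patterns.

For a given pattern, there are at most $n^um^{k_1}(nm)^{k_2}$ choices of distinct comparisons and $d^v$ choices of marked items. By (D.2), an unsigned piece with one marked item also requires its other item to have $\chi_j\ne0$. The sampled pairs meet all these requirements with probability at most $C^kd^{-k-k'}\pi^{k''}$.

Square (D.7) and multiply by these counts. Apart from a factor $C^k(k+1)^{2k+2}$, the pattern contributes at most
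$$
\begin{aligned}
&n^u\Big(\frac{m\epsilon^2}d\Big)^{k_1}(N\mu^2)^{k_2}\pi^{k''}d^{-k'}(d\rho^2)^v\\
&\qquad\le\Big(\frac n{d\rho^2}\Big)^u(m\epsilon^2\rho^2)^{k_1}(N\mu^2)^{k_2}\pi^{k''}\rho^{2k'}\\
&\qquad\le C^k\big(\epsilon^2\rho\sqrt{Nm}\big)^{k_1}(N\mu^2\pi)^{k_2}\le(C/\Delta)^k .
\end{aligned}
$$
We used (D.6), then $\rho^2\lesssim\pi$ and $k'+k''\ge k_2$, and finally (D.4).

Apply Cauchy–Schwarz to the $6^k$ terms and sum over patterns. The sum in (D.5) is at most
$$\sum_{1\le k\le\Delta^{1/6}}(Ck^5/\Delta)^k=o(1).$$
Hence every admissible polynomial has $\mathbb E(f-\zeta)^2\ge1-o(1)$. This remains true after averaging over the revealed information. Applying it to $f/\mu'$ and using (D.1), we conclude that
$$\mathbb E\{f-(\bar\theta_1-\bar\theta_2)\}^2\ge(1-o(1))\mu'^2\gtrsim\Delta/N.\qquad∎$$
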